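# Average Consensus by Periodic Gains on Random Networks: Polynomial Acceleration, Lower Bound and Square-Root Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a fixed graph with Laplacian eigenratio $\kappa$, a periodic sequence of scalar gains halves the consensus error in $O(\sqrt\kappa)$ steps, although the agents store only their states. We ask how much of this acceleration survives on undirected random networks with a fixed conditional mean and bounded relative variance. The gains are deterministic and common to all agents, and the error is measured in mean square at the end of each period. For links that work with probability $p$, independently from step to step, we prove the following. 1) For every $p>0$, $O(p^{-1}\kappa^{1-c\sqrt p})$ steps suffice on every graph, where $c>0$ is an absolute constant. 2) For every $p<1$ and $\gamma<\pi/(\pi+2\arcsin\sqrt p)$, order $\kappa^\gamma$ steps are necessary, even on a known weighted star with $O(\log\kappa)$ independently failing links. The optimal exponent therefore lies strictly between $1/2$ and $1$, and equals $1-\Theta(\sqrt p)$. 3) This exponent tends to $1/2$ as $p\to1$. 4) The class of networks with a given spectral noise profile has exponent $1/2$ if and only if the profile vanishes at frequency zero. In particular, $\kappa^{1/2+o(1)}$ steps suffice on unweighted vertex-transitive graphs of bounded degree with independently failing links, for every fixed $p>0$.

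## I. Introduction

In the basic protocol for average consensus, each agent of a multi-agent system (MAS) adds to its state a multiple of its disagreement with its neighbors. Suppose that the nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$, and let $\kappa=\beta/\alpha$. The best constant gain needs order $\kappa$ steps to halve the error [2]. Yi, Chai and Zhang [1] treated a time-varying gain as a graph filter and showed that the best periodic gains need order $\sqrt\kappa$ steps. These gains are the Chebyshev steps of Young [3]. Thus, on a fixed graph, a gain schedule is as effective as momentum. The extension to stochastic MASs is announced in [1] but not carried out.

Random networks have mostly been studied with constant gains [4]–[6]. Square-root rates under multiplicative noise were obtained by Jain et al. [7] for least squares and by Even et al. [8] for gossip. Both methods use an extra state variable. Dvinskikh et al. [9] apply restarted Chebyshev recurrences to slowly varying networks. Pasechnyuk-Vilensky and Takáč [10] optimize the response of Chebyshev methods to additive errors and, locally, to relative errors. These methods also use memory.

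Less is known about schedules alone. Lebedev and Finogenov [11] and Agarwal, Goel and Zhang [12] order the Chebyshev steps so that additive perturbations remain controlled. Altschuler and Parrilo [13] and Grimmer, Shu and Wang [14] accelerate gradient descent with exact gradients by recursively inserting long steps. Bai et al. [15] adapt a two-step schedule to stochastic gradients. We know of no earlier deterministic schedule that improves the power of $\kappa$ at a fixed probability of link failure.

The difficulty is that acceleration needs very large gains. A failure during a large step excites all graph frequencies. The steps that remove this disturbance suffer failures of their own, which return part of it to the slow modes. Since the random Laplacians do not commute, the frequencies cannot be treated separately.

This paper gives the following results, all in mean square and for common deterministic gains.

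1) For every relative noise level $\sigma$ (Definition 1), one periodic control sequence halves the squared error in $O\big((1+\sigma^2)\kappa^{1-c/\sqrt{1+\sigma^2}}\big)$ steps on all networks with that noise level (Theorem 1). Link reliability $p$ gives $1+\sigma^2=1/p$, whatever the correlation between links within a step.

2) Under independent link failures, the exponent of $\kappa$ cannot be smaller than
$$\gamma_0(p):=\frac{\pi}{\pi+2\arcsin\sqrt p},$$
even for a sequence designed for one known weighted graph (Theorem 2). The saving of order $\sqrt p$ in 1) is therefore optimal up to a constant factor. Moreover, for every $p<1$, schedules are polynomially slower than momentum in the worst case.

3) Every exponent above $1/2$ is attained when $\sigma$ is below a threshold that does not depend on $\kappa$ or on the number of agents (Theorem 3).

4) For the class of networks with a given noise profile, the exponent is $1/2$ exactly when the profile vanishes at frequency zero (Theorem 4).

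The insertion of long steps between copies of a shorter schedule comes from [13], [14]. The new ingredients are a description of schedules that includes their noise, and buffers that prevent this noise from accumulating across scales. Our constants are far from practical, and the exact worst-case exponent remains open.

Section II states the model. Section III reduces it to a scalar recursion, and Section IV constructs the control sequences. Sections V–VII prove the four theorems. Section VIII gives examples, and Section IX concludes.

## II. Preliminaries

### A. Random Networks

Let $\mathcal L(k)$ be the Laplacian of a random undirected graph on $N$ vertices with weights $a_{ij}(k)\ge0$. The protocol of [1] is
$$x_i(k+1)=x_i(k)+\varepsilon(k)\sum_j a_{ij}(k)\big(x_j(k)-x_i(k)\big),$$
that is,
$$x(k+1)=\big(I-\varepsilon(k)\mathcal L(k)\big)x(k).\tag{1}$$
The control sequence $\varepsilon(k)$ and the initial state are deterministic. We write $\mathbb E_k$ for expectation given $\mathcal L(0),\dots,\mathcal L(k-1)$, $\preceq$ for the semidefinite order, and $\dagger$ for the pseudoinverse.

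**Definition 1.** A random network has *spectrum* $[\alpha,\beta]$ and *noise level* $\sigma$ if there is a deterministic Laplacian $\bar{\mathcal L}$ of a connected graph, with nonzero eigenvalues in $[\alpha,\beta]$, such that $\Delta(k)=\mathcal L(k)-\bar{\mathcal L}$ satisfies
$$\mathbb E_k\Delta(k)=0,\qquad \mathbb E_k\big[\Delta(k)\bar{\mathcal L}^\dagger\Delta(k)\big]\preceq\sigma^2\bar{\mathcal L}.\tag{2}$$

The number $1+\sigma^2$ corresponds to the statistical condition number of [7].

**Lemma 1.** Let each edge $f$ of a connected weighted graph be present at time $k$ with a fixed conditional probability $p_f\ge p>0$, given the past. Then (2) holds with $\sigma^2=(1-p)/p$.

*Proof:* We have $\mathcal L(k)\preceq\bar{\mathcal L}/p$. Hence $X=(\bar{\mathcal L}^\dagger)^{1/2}\mathcal L(k)(\bar{\mathcal L}^\dagger)^{1/2}$ satisfies $X^2\preceq X/p$, which gives $\mathcal L(k)\bar{\mathcal L}^\dagger\mathcal L(k)\preceq\mathcal L(k)/p$. Take expectations and subtract $\bar{\mathcal L}$. ∎

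We speak of *independent link failures* when every edge is present with probability $p$, independently over edges and times. In this case let $\bar{\mathcal L}_f$ be the rank-one term of $\bar{\mathcal L}$ belonging to edge $f$. Then, for every symmetric $X$,
$$\mathbb E[\Delta X\Delta]=\sigma^2\sum_f\operatorname{tr}(\bar{\mathcal L}_fX)\,\bar{\mathcal L}_f,\qquad\sigma^2=\frac{1-p}{p}.\tag{3}$$

### B. Mean-Square Convergence Rate

The protocol preserves the average $\bar x(0)$. Put $e(k)=x(k)-\bar x(0)\vec1$ and
$$\rho_M=\sup_{e(0)\ne0}\frac{\mathbb E\|e(M)\|^2}{\|e(0)\|^2}.$$

**Definition 2.** For a class of random networks that is invariant under scaling, let $M^*(\kappa)$ be the least $M$ for which one control sequence gives $\rho_M\le1/2$ on all its members with spectrum $[\alpha,\beta]$. The *exponent* of the class is
$$\limsup_{\kappa\to\infty}\frac{\ln M^*(\kappa)}{\ln\kappa}.$$
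The exponent of all weighted graphs with independent link failures is denoted by $\gamma^*(p)$.

For fixed graphs, the optimal worst-case value of $\rho_M^{1/2}$ is $1/\mathcal T_M\big(\frac{\kappa+1}{\kappa-1}\big)$, where $\mathcal T_M$ is the Chebyshev polynomial [1, Theorems 4 and 5]. Hence $\gamma^*(1)=1/2$.

## III. Graph Filter Description of Mean-Square Consensus

In this section we bound the second moments of (1) by a recursion on functions of one frequency variable.

Let $\lambda_i,v_i$, $i\ge2$, be the nonzero eigenvalues and corresponding orthonormal eigenvectors of $\bar{\mathcal L}$. For a bounded function $q:(0,\beta]\to[0,\infty)$, put
$$Q[q]=\sum_{i\ge2}\frac{q(\lambda_i)}{\lambda_i}v_iv_i^T,\qquad (S_\varepsilon q)(\lambda)=(1-\varepsilon\lambda)^2q(\lambda)+\sigma^2\varepsilon^2\lambda^2\|q\|_\infty .$$

A *word* is a finite list $W=(\varepsilon_1,\dots,\varepsilon_M)$ of gains, of length $|W|=M$. Products of words denote concatenation. Define
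$$S_W=S_{\varepsilon_M}\circ\dots\circ S_{\varepsilon_1},\qquad h_W(\lambda)=\prod_{k=1}^M(1-\varepsilon_k\lambda).$$
The *control sequence of* $W$ is $W$ read backwards and repeated periodically. Zero gains have no effect and are deleted.

**Lemma 2.** Under (2), the control sequence of $W$ satisfies
$$\mathbb E\,x(M)^TQ[q]x(M)\le x(0)^TQ[S_Wq]x(0).$$
The same holds conditionally for each later period.

*Proof:* Since $\mathbb E_k\Delta(k)=0$,
$$\mathbb E_k\big[(I-\varepsilon\mathcal L(k))Q[q](I-\varepsilon\mathcal L(k))\big]=Q[(1-\varepsilon\lambda)^2q]+\varepsilon^2\mathbb E_k\big[\Delta(k)Q[q]\Delta(k)\big].\tag{4}$$
We have $Q[q]\preceq\|q\|_\infty\bar{\mathcal L}^\dagger$ and $Q[\lambda^2]=\bar{\mathcal L}$. So (4) is at most $Q[S_\varepsilon q]$. Iterate backwards in time. ∎

The function $h_W$ is the graph filter of [1]. We call $\mathcal N_W(q)=S_Wq-h_W^2q$ the *noise* of $W$. If $W=W_1\cdots W_r$ and $q_j=S_{W_1\cdots W_{j-1}}q$ is the input of the $j$th piece, then
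$$\mathcal N_W(q)=\sum_{j=1}^r\mathcal N_{W_j}(q_j)\prod_{l>j}h_{W_l}^2 .\tag{5}$$
Taking single gains as pieces shows that $S_W$ and $\mathcal N_W$ are nonnegative, monotone, subadditive and positively homogeneous in $q$.

**Definition 3.** Let
$$\|q\|_H=\sup_{0<\lambda\le\beta}\frac{q(\lambda)}{1+H\lambda},\qquad w(z)=\frac{z^2}{1+z}.$$
A word $W$ is *$(H,\eta)$-good* if, for all $\lambda\in(0,\beta]$ and all $q$,
$$|h_W(\lambda)|\le\frac1{1+H\lambda},\qquad\mathcal N_W(q)(\lambda)\le\eta\,\|q\|_H\,w(H\lambda).$$

**Lemma 3.** Let $W$ be $(H,\eta)$-good and have length $M$.

(i) $\|S_Wq\|_{H'}\le\|q\|_H$ for every $H'\ge\eta H$.

(ii) If $\eta\le1/4$ and $H\alpha\ge1$, then on every network satisfying Definition 1 the control sequence of $W$ gives
$$\mathbb E\|e(jM)\|^2\le2^{-j}\|e(0)\|^2,\qquad j=0,1,\dots\tag{6}$$

*Proof:* Put $z=H\lambda$. If $q\le1+z$, then $S_Wq\le(1+\eta z^2)/(1+z)\le1+\eta z$. This proves (i).

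For (ii), take $q(\lambda)=\lambda$. Then $x^TQ[q]x=\|e\|^2$ and $\|q\|_H\le1/H$. On $[\alpha,\beta]$ we get $S_Wq\le\lambda(1+z)^{-2}+\eta\lambda\le\lambda/2$. Apply Lemma 2. ∎

It remains to find short good words with large $H$.

## IV. Recursive Design of Periodic Control Sequences

A large gain produces a term proportional to $\lambda^2$. While this term is being removed, each scale adds a small multiple of it. Without a further precaution, the resulting bound grows over $\log\kappa$ scales to a power of $\kappa$. The following buffer repeats the finer scales more often, which makes the additions summable.

**Lemma 4.** Let $\bar R\ge2$ and $\eta\le1/(50\bar R^2)$. Let $B_i$ be $(H_i,\eta)$-good for $0\le i\le n$, where $H_0=1/\beta$ and $2\le H_{i+1}/H_i\le\bar R$. Define
$$C_n=\big(B_0^{2^n}B_1^{2^{n-1}}\cdots B_{n-1}^{2}B_n\big)\big(B_nB_{n-1}\cdots B_0\big).\tag{7}$$
Then, with $z=H_n\lambda$,
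$$|h_{C_n}|\le(1+z)^{-2},\qquad\mathcal N_{C_n}(q)\le40\bar R\eta\,\min\{1,z^2\}\,\sup_\lambda\frac{q}{1+z^2}.$$

*Proof:* The filter bound holds because $C_n$ contains two copies of $B_n$. Call the two brackets of (7) the ascent and the descent.

*Step 1: the input $\lambda^2$.* Number the blocks of the ascent, together with the first block of the descent, by $l=1,2,\dots$. Let $s_l$ be the scale $H_i$ of block $l$. Put $s_0=H_0$, $\tau_{-1}=0$ and $\tau_l=s_0+\dots+s_l$. The $s_l$ are nondecreasing, and $\tau_l\le(1+\bar R)\tau_{l-1}$ for $l\ge1$. Telescoping within each scale gives
$$\sum_{l\ge1}\frac{s_l^2}{\tau_{l-1}\tau_l}=\sum_{l\ge1}s_l\Big(\frac1{\tau_{l-1}}-\frac1{\tau_l}\Big)\le1+\sum_{i=1}^n\frac{H_i}{2^{n-i+1}H_{i-1}}\le1+\bar R.\tag{8}$$

Let $\mu_l$ be the $\|\cdot\|_{s_l}$ norm of the input of block $l$ when the input of $C_n$ is $\lambda^2$. For $0\le k<l$,
$$\frac{\lambda^2}{(1+s_k\lambda)(1+s_l\lambda)\prod_{k<j<l}(1+s_j\lambda)^2}\le G_{kl}:=\frac1{(\tau_{l-1}-\tau_{k-1})(\tau_l-\tau_k)}.$$
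Since $\lambda^2\le2\lambda^2/(1+s_0\lambda)$ on $(0,\beta]$, formula (5) gives
$$\mu_l\le2G_{0l}+\eta\sum_{1\le k<l}s_k^2\mu_kG_{kl},\qquad 2G_{0l}\le\frac4{\tau_{l-1}\tau_l}.$$
We prove by induction that
$$\mu_l\le\frac8{\tau_{l-1}\tau_l}.\tag{9}$$

For the terms with $\tau_k\le\tau_{l-1}/2$, we have $G_{kl}\le4/(\tau_{l-1}\tau_l)$, and we sum them by (8). For the other terms,
$$\tau_{k-1}\tau_k\ge\frac{\tau_{l-1}\tau_l}{4(1+\bar R)^2},\qquad s_k^2G_{kl}\le\frac1{(l-k)^2}.$$
Consequently
$$\tau_{l-1}\tau_l\,\mu_l\le4+8\eta\big[4(1+\bar R)+8(1+\bar R)^2\big]\le4+168\,\eta\bar R^2\le8 .$$

*Step 2: the general input.* We may take $q=1+z^2$. By subadditivity, Lemma 3(i) and (9), block $l$ has input norm at most $1+8H_n^2/(\tau_{l-1}\tau_l)$. For the first block of the descent this is at most $5$. Since $H_{i-1}\ge\eta H_i$, Lemma 3(i) gives the bound $5$ throughout the descent.

In the ascent, $\sum s_l^2\le2H_n^2$, and a copy of $B_n$ comes after every block. By (5) and (8), the ascent contributes at most
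$$\eta\big(2+8(1+\bar R)\big)\frac{z^2}{(1+z)^2}.$$
With $z_i=H_i\lambda$, the descent contributes at most
$$5\eta\Big[w(z_0)+\sum_{i=1}^n\frac{w(z_i)}{(1+z_{i-1})^2}\Big].$$
The bracket is at most $\sum_iz_i^2\le\frac43z^2$. Since $z_0\le1$ and $w(z_i)\le\bar Rz_{i-1}$, it is also at most
$$1+\bar R\sum_i\min\{z_i,1/z_i\}\le1+4\bar R.$$
The total is at most $\eta(15+28\bar R)\min\{1,z^2\}$, which proves the lemma. ∎

We next insert large gains between buffers.

**Definition 4.** A *pattern* is a list $(t_1,\dots,t_m)$ of nonnegative numbers. Put
$$\phi_k(z)=\frac{|1-t_kz|}{(1+z)^2},\qquad\Phi=\prod_{k=1}^m\phi_k .$$
The pattern is *$P$-bounded*, where $P\ge1$, if on $z\ge0$ we have $\Phi\le1$ and all products $\prod_{k\le j}\phi_k$ and $\prod_{k>j}\phi_k$ are at most $P$.

Given a pattern, integers $N_0,Z$, and scales $H_0=1/\beta,H_1,\dots$, let $B_0$ consist of $N_0$ gains equal to $1/(N_0\beta)$. With $C_n$ as in (7), define
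$$D_n=(t_1H_n)\,C_n\,(t_2H_n)\,C_n\cdots(t_mH_n)\,C_n,\qquad B_{n+1}=B_n^Z\,C_n\,D_nD_n\,B_n^Z.\tag{10}$$

**Lemma 5.** Fix $m,P,\bar t,Z,R$ with $4000\,mP^4\le Z\le R$. There are $\eta\in(0,1/4]$ and $\delta>0$, depending only on these numbers, with the following property. Suppose that

(a) the pattern is $P$-bounded, $t_k\le\bar t$ and $\sigma t_k\le\delta$ for all $k$, and $N_0\ge4(1+\sigma^2)/\eta$;

(b) $(1+Rz)\,\Phi(z)^2\,(1+z)^{-2Z}\le1$ for $z\ge0$;

(c) $R\le H_{n+1}/H_n\le2R$ and $|h_{B_n}(\lambda)|\le1/(1+H_n\lambda)$ on $(0,\beta]$, for all $n$.

Then every $B_n$ is $(H_n,\eta)$-good.

*Proof:* The gains of $B_0$ satisfy $(1-\varepsilon\lambda)^2+\sigma^2\varepsilon^2\lambda^2\le1$, so they do not increase $\|q\|_\infty$. Therefore
$$\mathcal N_{B_0}(q)\le\frac{\sigma^2}{N_0}(H_0\lambda)^2\|q\|_\infty\le\frac{4\sigma^2}{N_0}\,w(H_0\lambda)\|q\|_{H_0},$$
and $B_0$ is good.

Suppose that $B_0,\dots,B_n$ are good, and put $z=H_n\lambda$. We have $1+H_{n+1}\lambda\le2(1+Rz)$ and $w(Rz)\le w(H_{n+1}\lambda)$. It therefore suffices to prove
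$$\mathcal N_{B_{n+1}}(1+Rz)\le\frac\eta2\,w(Rz).\tag{11}$$

Require $\eta\le1/(200R^2)$, so that Lemma 4 applies with $\bar R=2R$. The word (10) consists of $r=2Z+4m+1$ pieces. Piece $j$ has filter at most $f_j$ in absolute value and noise at most $\vartheta_jw_j\sup(q/u_j)$, as follows.

| Piece | $f_j$ | $u_j$ | $w_j$ | $\vartheta_j$ |
|---|---|---|---|---|
| $B_n$ | $(1+z)^{-1}$ | $1+z$ | $z^2/(1+z)$ | $\eta$ |
| $C_n$ | $(1+z)^{-2}$ | $1+z^2$ | $\min\{1,z^2\}$ | $80R\eta$ |
| gain $t_kH_n$ | $\lvert1-t_kz\rvert$ | $1$ | $z^2$ | $\delta^2$ |

Taking suprema over all $z>0$, define
$$d_j=\sup\frac{1+Rz}{u_j}\prod_{l<j}f_l^2,\qquad d_j'=\sup\frac{(1+Rz)w_j}{z^2}\prod_{l>j}f_l^2,\qquad g_{ij}=\sup\frac{w_i}{u_j}\prod_{i<l<j}f_l^2 .$$

These numbers are bounded by a constant $\Gamma$ that depends only on $m,\bar t,Z,R$. To see this, use $|1-t_kz|\le1+\bar tz$ and count degrees of growth as $z\to\infty$. A copy of $B_n$ admits inputs of degree at most $1$, and its filtered input and its noise have degree at most $1$. A copy of $C_n$ admits degree $2$ and returns degree at most $0$. A gain admits degree $0$ and returns degree at most $2$. Every gain stands between two copies of $C_n$, so every $d_j$ and $g_{ij}$ is finite. The same count gives the finiteness of $d_j'$. Letting $z\to0$ shows that $d_j\ge1$.

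Let $q_j$ be the actual input of piece $j$, and $\mu_j=\sup(q_j/u_j)$. By (5),
$$\mu_j\le d_j+\sum_{i<j}\vartheta_i\mu_ig_{ij}.$$
Choose $\eta$ and $\delta$ so small that all $\vartheta_i\le1/(2r\Gamma^2)$. Induction on $j$ then gives $\mu_j\le2d_j$. Using (5) again,
$$\mathcal N_{B_{n+1}}(1+Rz)\le\Big[\frac2{R^2}\sum_j\vartheta_jd_jd_j'\Big]w(Rz).\tag{12}$$
We estimate the bracket for each kind of piece.

*Copies of $B_n$.* The $j$th copy in the initial run has $d_j\le\sup(1+Rz)/(1+jz)=R/j$, and $d_j'\le1$ by (b). The final run is symmetric. These pieces contribute at most $4\eta(1+\ln Z)/R\le\eta/8$.

*Copies of $C_n$.* The pattern occurs twice. Hence the product of the $f_l$ on one side of such a copy is at most $P(1+z)^{-Z}$, and on the other side it is at most $P\Phi(1+z)^{-Z}$. By (b), $d_jd_j'\le(P^2R/Z)P^2$. These pieces contribute at most $160(2m+1)P^4\eta/Z\le\eta/8$.

*Gains.* They contribute at most $4m\delta^2\Gamma^2/R^2$, which is at most $\eta/4$ after decreasing $\delta$.

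The three contributions sum to at most $\eta/2$, which proves (11). ∎

**Remark 1.** Noise inherited from lower levels uses at most half of the allowance in (11). For this reason the same $\eta$ works at every level, and $\delta$ does not depend on $\kappa$.

## V. Accelerated Consensus at Every Noise Level

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. For all $0<\alpha\le\beta$ and $\sigma\ge0$, there is a positive $M$-periodic control sequence, depending only on $\alpha,\beta,\sigma$, such that
$$M\le C(1+\sigma^2)\,\kappa^{\,1-c/\sqrt{1+\sigma^2}}$$
and (6) holds on every random network with spectrum $[\alpha,\beta]$ and noise level $\sigma$.

*Proof:* Use Lemma 5 with $m=P=1$, $\bar t=1/3$, $Z=4000$ and $R=8000$. The resulting $\eta$ and $\delta$ are absolute constants. Take the pattern $(t)$ with $t=\min\{1/3,\delta/\sigma\}$, and let $N_0=\lceil4(1+\sigma^2)/\eta\rceil$. Conditions (a) and (b) hold.

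Define $H_n$ recursively as the sum of the gains of $B_n$. Then $H_0=1/\beta$ and
$$H_{n+1}=(2Z+2t)H_n+3\sum_{j=0}^n(2^j+1)H_{n-j}.\tag{13}$$
In particular, $R\le H_{n+1}/H_n\le2R$. Since $t(2+t)\le1$,
$$|1-tz|\,\big(1+(2+t)z\big)=\big|1+2z-t(2+t)z^2\big|\le(1+z)^2.\tag{14}$$
Group each of the two gains $tH_n$ in $B_{n+1}$ with two copies of $B_n$. By (14) and induction, every such group and every remaining block has filter at most $1/(1+s\lambda)$ in absolute value, where $s$ is its sum of gains. The same bound then holds for their product. It also holds for $B_0$, whose filter lies in $[0,e^{-H_0\lambda}]$. This proves (c), so every $B_n$ is good.

It remains to compare the growth of $H_n$ and $|B_n|$. For $0\le s\le1/3$, let $r_s\in[8000,8020]$ solve
$$r-3\sum_{j\ge0}(2^j+1)r^{-j}=2Z+2s .$$
The left side has derivative in $[1,2]$ on this interval, so $r_t-r_0\ge t$. The lengths satisfy
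$$|B_{n+1}|=2Z|B_n|+3\sum_{j=0}^n(2^j+1)|B_{n-j}|+2 .$$
By induction, $|B_n|+1\le(N_0+1)r_0^n$.

By (13), the numbers $y_n=\beta H_nr_t^{-n}$ satisfy $y_0=1$ and $y_{n+1}=\sum_{j=0}^n\pi_jy_{n-j}$. Here $(\pi_j)_{j\ge0}$ is a probability vector with $\pi_j=3(2^j+1)r_t^{-j-1}$ for $j\ge1$. Induction gives
$$y_n\ge1-\sum_{i<n}\sum_{j>i}\pi_j\ge1-\sum_jj\pi_j\ge\frac12 .$$

Take the least $n$ with $H_n\alpha\ge1$. Then $r_t^n\le2\beta H_n\le4R\kappa$, and so
$$|B_n|\le(N_0+1)(4R\kappa)^{\ln r_0/\ln r_t},\qquad\frac{\ln r_0}{\ln r_t}\le1-10^{-5}t .$$
Finally, $t\ge\min\{1/3,\delta\}/\sqrt{1+\sigma^2}$. Lemma 3(ii) completes the proof. ∎

**Remark 2.** The error may grow by a large factor inside a period. In mean square this factor is bounded independently of the period number. Hence $\sum_k\mathbb E\|e(k)\|^2<\infty$, and consensus is also reached almost surely.

## VI. Performance Limitation under Link Failures

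The next proof shows that link failures act like a rotation of the eigenvalues into the complex plane. Complex spectra are also used by Vasin and Gasnikov [16], in lower bounds for deterministic relative errors.

**Theorem 2.** Let $0<p<1$ and $0<\gamma<\gamma_0(p)$. There are constants $C$ and $\kappa_0$, depending only on $p$ and $\gamma$, with the following property. For $\beta/\alpha=\kappa\ge\kappa_0$, some weighted star with at most $C\ln\kappa$ vertices and independent link failures has spectrum $[\alpha,\beta]$ and satisfies
$$\rho_T\ge\exp(-CT\kappa^{-\gamma})$$
for every real control sequence and every $T$.

*Proof:* Put $\sigma^2=(1-p)/p$, so that $\gamma_0(p)=\pi/\big(2(\pi-\arctan\sigma)\big)$. Choose $a\in(\gamma,\gamma_0(p))$. Then choose an integer $n\ge2$ such that $\sigma_n=\sigma\sqrt{1-1/n}$ and $\theta=\arctan\sigma_n$ satisfy $a(\pi-\theta)<\pi/2$. Define
$$\ell(z)=\ln\big((1-z)^2+\sigma_n^2z^2\big)=2\ln|1-(1+i\sigma_n)z| .$$

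*Step 1: a scalar inequality.* For $0<a<1$ and $|\arg\xi|<\pi$, Euler's integral gives
$$\int_0^\infty\ln(1+\xi z)\,z^{-a-1}dz=\frac{\pi\xi^a}{a\sin\pi a}.$$
Taking $\xi=-(1+i\sigma_n)$ and real parts,
$$\int_0^\infty\ell(z)z^{-a-1}dz=\frac{2\pi(1+\sigma_n^2)^{a/2}\cos\big(a(\pi-\theta)\big)}{a\sin\pi a}>0 .$$
The function $u\mapsto\ell(e^u)e^{-au}$ and its derivative are integrable on $\mathbb R$. Its Riemann sums therefore converge uniformly in the offset of the grid. So there is $\varrho>1$ such that
$$\sum_{j\in\mathbb Z}\varrho^{-aj}\ell(z\varrho^j)\ge0\qquad\text{for all }z>0.\tag{15}$$

We claim that, for all real $z$ and all integers $J\ge0$,
$$\sum_{j=0}^J\varrho^{-aj}\ell(z\varrho^j)\ge-C_1(J+1)\varrho^{-aJ}.\tag{16}$$
The function $\ell$ is negative exactly on $(0,z_0)$, where $z_0=2/(1+\sigma_n^2)$. If $z\notin(0,z_0)$, every term on the left of (16) is nonnegative. If $z\in(0,z_0)$, the terms of (15) with $j<0$ are negative, and those with $j>J$ are at most a constant times $(j+1)\varrho^{-aj}$. This proves (16).

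*Step 2: the graph.* For $j=0,\dots,J$, attach $n$ leaves to a common center by edges of mean weight $\lambda_j=\alpha\varrho^j$. Comparison with the unweighted star shows that the nonzero eigenvalues of $\bar{\mathcal L}$ are at least $\alpha$. They are at most twice the largest degree, hence at most $C_2\alpha\varrho^J$. Let $J$ be the largest integer with $C_2\varrho^J\le\kappa$. The star then has spectrum $[\alpha,\beta]$ and $O(\ln\kappa)$ vertices.

Let $P_j$ be the orthogonal projection onto the zero-sum vectors supported on the $j$th group of leaves. Then $\bar{\mathcal L}P_j=\lambda_jP_j$. For the edges $f$ of this group,
$$\operatorname{tr}(\bar{\mathcal L}_fP_j)=\lambda_j(1-1/n),\qquad\sum_f\bar{\mathcal L}_f\succeq\lambda_jP_j .$$
Thus (3) gives
$$\mathbb E\big[(I-\varepsilon\mathcal L(k))P_j(I-\varepsilon\mathcal L(k))\big]\succeq e^{\ell(\varepsilon\lambda_j)}P_j .$$
Starting in the range of $P_j$, we obtain $\ln\rho_T\ge\sum_{k<T}\ell(\varepsilon(k)\lambda_j)$ for every $j$. Average these inequalities with the weights $\varrho^{-aj}$, whose sum is at least one. By (16),
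$$\ln\rho_T\ge-C_1T(J+1)\varrho^{-aJ}\ge-CT\kappa^{-\gamma}.\qquad∎$$

**Remark 3.** Without failures, the same star reaches exact consensus in $O(\log\kappa)$ steps, with gains equal to the reciprocal eigenvalues [1, Corollary 1]. At the given failure probability, halving the error already takes polynomially more than $\sqrt\kappa$ steps.

**Remark 4.** The limitation is due to the absence of memory. For comparison, we state the known momentum argument of [7], [8] in the present model. Put $\nu=1+\sigma^2$ and $\theta=1/(\nu\sqrt\kappa)$. Start from $v=x$ and iterate
$$y=\frac{x+\theta v}{1+\theta},\qquad x^+=y-\frac{\mathcal L(k)y}{\beta\nu},\qquad v^+=(1-\theta)v+\theta y-\frac\theta\alpha\mathcal L(k)y .$$
On $\vec1^\perp$, let $V=\|x\|^2+\alpha v^T\bar{\mathcal L}^\dagger v$. By (2), $\mathbb E_k[\mathcal L\bar{\mathcal L}^\dagger\mathcal L]\preceq\nu\bar{\mathcal L}$ and $\mathbb E_k\mathcal L^2\preceq\beta\nu\bar{\mathcal L}$. When $V^+$ is expanded, the terms in $y^T\bar{\mathcal L}y$ cancel, and convexity gives
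$$\mathbb E_kV^+\le(1-\theta)\big(\alpha v^T\bar{\mathcal L}^\dagger v+2x^Ty-\|y\|^2\big)\le(1-\theta)V .$$
So one extra register per agent gives the exponent $1/2$ at every noise level.

## VII. Necessary and Sufficient Condition for the Square-Root Exponent

To approach the exponent $1/2$, we need patterns whose gain is nearly quadratic in their length and whose partial products stay bounded.

**Lemma 6.** Let $b\ge32$ be an integer and $g=b^2/10$. For every $J\ge0$ there is a $b^{6b}$-bounded pattern of length at most $(3b)^J$ with $\Phi(z)\le1/(1+g^Jz)$. Its nonzero entries are at least one.

*Proof:* Let $c_i=1/\sin^2(\pi i/b)\in[1,b^2]$ for $1\le i<b$. Consider the Fejér polynomial
$$F(y)=\prod_{i=1}^{b-1}(1-c_iy)=\frac{1-\mathcal T_b(1-2y)}{2b^2y}.$$
For $y=\sin^2\theta$ with $F(y)\ne0$,
$$\frac1{F(y)}=\frac{b^2\sin^2\theta}{\sin^2b\theta}=1+y\sum_{i=1}^{b-1}\frac1{\sin^2(\theta+\pi i/b)}\ge1+gy,$$
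because one of the angles in the sum is within $\pi/b$ of a multiple of $\pi$. For $y\ge1$,
$$|F(y)|\le\frac{(4y)^b}{b^2y}\le\frac{(1+y)^{2b}}{b^2y}.$$
Together these bounds give
$$|F(y)|(1+y)^{-2b}\le\frac1{1+gy},\qquad y\ge0.\tag{17}$$

Define patterns by $A_0=(0)$ and
$$A_{j+1}=A_j^2\,(g^jc_1)\,A_j^2\,(g^jc_2)\cdots(g^jc_{b-1})\,A_j^2 .$$
The length bound is immediate. The bound on $\Phi$ follows by induction from (17) with $y=g^jz$.

An initial segment of $A_{j+1}$ consists of fewer than $b$ groups $A_j^2(g^jc_i)$, possibly some complete copies of $A_j$, and an initial segment of $A_j$. Complete copies contribute a factor at most one. Each group contributes at most $|1-c_iy|/(1+y)^2$. This is always at most $b^2$, and it is at most one unless $b^{-2}<y<b^2$. Since $g^3\ge b^4$, the last condition holds for at most three values of $j$. So every initial product is at most $b^{6b}$. Final products are treated symmetrically. ∎

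**Theorem 3.** For every $\zeta>0$ there are $\sigma_0>0$ and $C$, depending only on $\zeta$, with the following property. For all $0<\alpha\le\beta$, some positive control sequence of period $M\le C\kappa^{1/2+\zeta}$ gives (6) on every random network with spectrum $[\alpha,\beta]$ and noise level $\sigma_0$.

*Proof:* Assume $\zeta\le1/2$. Choose $b\ge32$ with $\ln(3b)/\ln g<1/2+\zeta$. Take the pattern of Lemma 6, of length $m$, and put
$$P=b^{6b},\qquad R=g^J,\qquad Z=4000\,mP^4 .$$
Since $P$ does not depend on $J$, we can fix $J$ so large that $3Z\le R^{1/2+\zeta}$. Let $\bar t$ be the largest entry of the pattern, and take $\eta,\delta$ from Lemma 5. Set
$$\sigma=\sigma_0=\min\{1,\delta/\bar t\},\qquad N_0=\lceil8/\eta\rceil,\qquad H_n=R^n/\beta .$$

Conditions (a) and (b) hold. Condition (c) follows by induction, because $|h_{C_n}|\le(1+z)^{-2}$ implies $|h_{B_{n+1}}|\le\Phi(z)^2\le1/(1+Rz)$. So every $B_n$ is good.

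Since $|B_{i+1}|\ge8000|B_i|$, we have $|C_n|\le3|B_n|$, and therefore $|B_{n+1}|\le3Z|B_n|$. For the least $n$ with $R^n\ge\kappa$, this gives $|B_n|\le N_0(R\kappa)^{1/2+\zeta}$. Apply Lemma 3(ii). ∎

In fact, only the noise received by the low frequencies needs to be small.

**Definition 5.** Let $\omega:(0,1]\to[0,\infty)$ be nondecreasing. Let $\Pi_u$ be the spectral projection of $\bar{\mathcal L}$ for the interval $(0,u]$. A random network with spectrum $[\alpha,\beta]$ has *noise profile* $\omega$ if
$$\mathbb E_k\big[\Delta(k)\,\Pi_u\bar{\mathcal L}^\dagger\,\Delta(k)\big]\preceq\omega(u/\beta)\,\bar{\mathcal L},\qquad0<u\le\beta.\tag{18}$$

**Theorem 4.** The class of all random networks with noise profile $\omega$ has exponent $1/2$ if and only if $\omega(0+)=0$. In that case, for every $\zeta>0$, a positive control sequence of period at most $C(\zeta,\omega)\kappa^{1/2+\zeta}$ gives (6) on all its members with spectrum $[\alpha,\beta]$.

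*Proof:* Suppose that $\omega(0+)>0$, and put $p=1/(1+\omega(0+))$. By Lemma 1, the class contains all graphs with independent link failures of reliability $p$. By Theorem 2, its exponent is at least $\gamma_0(p)>1/2$.

Suppose now that $\omega(0+)=0$. The class contains the fixed graphs, so its exponent is at least $1/2$. Its members have noise level $\sigma=\sqrt{\omega(1)}$. Take $\sigma_0$, $N_0$ and the word from Theorem 3. Every gain $\varepsilon$ of this word is at least $1/(N_0\beta)$. Insert before each of them $K$ gains equal to $\tau/K$, where $K\ge(1+\sigma^2)\tau\beta$.

Let $\|q\|_\infty=1$. The inserted gains do not increase the supremum norm, and they transform $q$ into a function
$$q'\le e^{-2\tau\lambda}q+\frac{\sigma^2\tau^2\lambda^2}{K}.$$
For the gain $\varepsilon$ that follows, use (4), (18) and
$$Q[q']\preceq\Pi_u\bar{\mathcal L}^\dagger+\Big(\sup_{\lambda>u}q'\Big)\bar{\mathcal L}^\dagger .$$
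Since $(1-\varepsilon\lambda)^2\le(N_0^2+1)\varepsilon^2\beta^2$, the resulting form is at most $Q[q'']$, where
$$q''=(1-\varepsilon\lambda)^2q+\varepsilon^2\lambda^2\Big[\omega(u/\beta)+\sigma^2e^{-2\tau u}+\frac{(\sigma^2+N_0^2+1)\sigma^2\tau^2\beta^2}{K}\Big].$$
Choose $u/\beta$ small, then $\tau\beta$ large, and then $K$ large, so that the bracket is at most $\sigma_0^2$. These choices depend only on $\zeta$ and $\omega$.

Each group of $K+1$ gains is now dominated by the map $S_\varepsilon$ for noise level $\sigma_0$. Hence the proof of Theorem 3 gives (6), with the period multiplied by $K+1$. ∎

## VIII. Illustrative Examples

### A. Independent link failures on arbitrary graphs

Lemma 1 and Theorems 1–3, with $\arcsin y\le\pi y/2$ on $[0,1]$, give the following.

**Corollary 1.** For $0<p<1$,
$$\frac12<\frac1{1+\sqrt p}\le\gamma_0(p)\le\gamma^*(p)\le1-c\sqrt p .$$
In particular, $1-\gamma^*(p)=\Theta(\sqrt p)$. Moreover, $\gamma^*(p)\to1/2$ as $p\to1$.

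For $p=3/4$, $1/2$ and $1/4$, the lower bound $\gamma_0(p)$ equals $3/5$, $2/3$ and $3/4$.

### B. Gossip along random matchings

Partition the edges of a connected graph with at most $d$ neighbors per vertex into at most $2d$ matchings. At each step, activate one of them uniformly at random. The links are strongly correlated, but Lemma 1 applies with $p=1/(2d)$. Theorem 1 gives a period $O(d\,\kappa^{1-c/\sqrt{2d}})$. For bounded $d$, gossip along random matchings is thus accelerated polynomially by changing only its mixing gain.

### C. Vertex-transitive graphs

**Corollary 2.** Fix $d$, $p>0$ and $\zeta>0$. Consider a connected unweighted vertex-transitive graph of degree at most $d$ with independent link failures. Let $\lambda_2$ be its algebraic connectivity, and put $\kappa=2d/\lambda_2$. Then (6) holds for a control sequence of period at most $C(d,p,\zeta)\kappa^{1/2+\zeta}$.

*Proof:* Fix an integer $r\ge1$ and a rooted spanning tree. Repeatedly remove the subtree of a deepest vertex whose subtree has at least $r$ vertices. This partitions the graph into at most $N/r+1$ connected sets, each of size at most $dr$.

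On each set, a vector with zero sum has Laplacian energy at least $(dr)^{-2}$ times its squared norm. By the min-max principle, the graph has at most $N/r$ nonzero Laplacian eigenvalues below $(dr)^{-2}$. For $u<p(dr)^{-2}$, it follows that
$$\sum_f\operatorname{tr}\big(\bar{\mathcal L}_f\Pi_u\bar{\mathcal L}^\dagger\big)=\operatorname{rank}\Pi_u\le N/r .$$
The summand is nonnegative and constant on each orbit of edges, and every orbit has at least $N/2$ edges. Each summand is therefore at most $2/r$.

Take $\alpha=p\lambda_2$ and $\beta=2dp$. By (3), the network has a noise profile that depends only on $d$ and $p$ and vanishes at zero. Apply Theorem 4. ∎

For example, on a cycle of $N$ agents, $N^{1+o(1)}$ steps halve the mean-square error at every fixed link reliability $p>0$.

## IX. Conclusion

Periodic gains accelerate mean-square consensus polynomially at every finite relative noise level. Under independent link failures with $0<p<1$, their worst-case exponent is $1-\Theta(\sqrt p)$ and exceeds $1/2$, so a schedule no longer matches momentum. The loss comes from noise at low graph frequencies, and the exponent returns to $1/2$ when the noise profile vanishes there.

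Two questions remain. We do not know whether $\gamma^*(p)=\gamma_0(p)$. Also, the constants of our construction are too large for practical use, and shorter buffers would be needed to obtain a benefit at moderate $\kappa$.
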